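# Bayes-optimal Phenotyping with Proportionally Many Latent Factors under Gaussian Code Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) phenotype patients from $p$ health record counts using a Poisson mixture with $q$ latent factors and a Gaussian variational approximation (GVA). Their guarantees require $q\ll\sqrt p$. We treat $q$ proportional to $p$ by replacing the GVA objective with its adaptive Thouless–Anderson–Palmer (TAP) correction, the objective behind expectation propagation (EP).

We first prove that this objective is strictly geodesically convex for all nonzero loading vectors, Gaussian priors and smooth log-concave likelihood factors. Hence EP has exactly one fixed point with proper cavity distributions. For Poisson counts with i.i.d. Gaussian loadings, a well-conditioned latent covariance and latent means of norm $O(\sqrt q)$, we then show that the minimizer recovers the whole posterior mean with Euclidean error at most $q^{-1/2+o(1)}$, at any fixed ratio $q/p$. In the same model, diagonal GVA has root mean squared error of order at least $q^{1/2}$. Finally, suppose also that the class separation is bounded, the covariates are bounded and nondegenerate, and $\limsup q/p<1$. Then $q^{1+\epsilon}$ labeled and $q^{2+\epsilon}$ unlabeled patients suffice to recover the exact posterior phenotype probability asymptotically and to attain the Bayes risk.

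## 1 Introduction

### 1.1 Background

Latent factor models summarize the many sparse counts in an electronic health record (EHR) by a patient embedding. The SCORE method of Wang et al. (2025) uses pre-trained code embeddings as loadings in a Poisson-adapted latent factor mixture (PALM). Since the likelihood involves a $q$-dimensional integral, SCORE fits one GVA per class and compares the two evidence lower bounds (ELBOs).

Those authors single out the effect of the latent dimension as the central theoretical question. They answer it for $q\ll\sqrt p$, where the counts essentially reveal the latent embedding. With a few hundred codes and a few dozen factors, however, it is more natural to hold $q/p$ fixed. The posterior then no longer concentrates. The log-odds of disease is a difference of order one between two log-likelihoods of order $p$, so an approximation must be very accurate to be useful. We show that a convex variational problem reaches this accuracy.

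### 1.2 Related Work

Accuracy results for GVA concern concentrating posteriors. Hall et al. (2011) treat one random effect, and Katsevich and Rigollet (2024) require $q^2\lesssim p$ in our notation. The higher-order Laplace expansions of Katsevich and Katsevich (2026) reach much larger dimensions but still need $q\ll p$.

In the proportional regime, Barbier et al. (2019) identify the Bayes error of generalized linear models and when message passing attains it. Advani and Ganguli (2016) relate Bayes-optimal inference to smoothed M-estimation. Celentano et al. (2023) prove local convexity and consistency of a TAP approximation for linear regression. These guarantees concern averages over coordinates, which corresponds to Euclidean error $o(\sqrt q)$. Sáenz and Sur (2026) characterize finite-dimensional posterior marginals under product priors. Like them, we use the cavity, or leave-one-out, method (Talagrand, 2011).

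The objective we study is due to Opper and Winther (2001, 2005) and Minka (2001). Double-loop algorithms converge to one of its stationary points (Seeger and Nickisch, 2011). Dehaene and Barthelmé (2018) analyze EP in fixed dimension, and Opper et al. (2013) derive formal corrections to it. We know of no earlier proof that the stationary point is unique for general log-concave likelihoods, or that its Euclidean error vanishes in proportional dimension.

Two ideas in our proofs come from high-dimensional probability. Convexity rests on the improved Poincaré inequality that Cordero-Erausquin et al. (2004) used for the Gaussian (B) conjecture. Our estimate for random projections follows the second-order concentration approach of Bobkov et al. (2020).

### 1.3 Our Contribution

**A convex objective.** For arbitrary nonzero loadings, a Gaussian prior and $C^2$ log-concave likelihood factors, the corrected objective has a unique stationary point. A small gradient certifies closeness to that point (Theorem 1).

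**Accuracy in proportional dimension.** For Gaussian loadings and the regular parameters of Section 3, the corrected mean is within $q^{-1/2+o(1)}$ of the posterior mean (Theorem 2). The ratio $q/p$ need not be small. The diagonal GVA used by SCORE has root mean squared error at least $c\sqrt q$ (Theorem 3).

**Bayes-optimal phenotyping.** Under the same conditions, with $\limsup q/p<1$, a moment estimator based on $q^{1+\epsilon}$ labeled and $q^{2+\epsilon}$ unlabeled patients yields asymptotically exact phenotype probabilities and posterior mean embeddings (Corollary 1).

## 2 Methods

### 2.1 Model Setup and Estimation Challenges

Let $V\in\mathbb R^{p\times q}$ be the known embedding matrix, with rows $V_j^\top$. Let $U$ be a covariate of fixed dimension and $Y$ the binary phenotype. Put $\vec U=(1,U^\top)^\top$ and $D_y=(1,U^\top,y)^\top$. The PALM with parameter $\theta=(B,\Lambda,b)$ is

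$$
Y\mid U\sim\mathrm{Bernoulli}\{\mathrm{expit}(b^\top\vec U)\},\qquad \xi=BD_Y+W,\qquad X_j\mid\xi\sim\mathrm{Poisson}(e^{V_j^\top\xi}).
\tag{1}
$$

Here $W\sim N(0,\Lambda)$ is independent of $(U,Y)$, and the counts are conditionally independent. The last column of $B$ is $B_Y$. The training sample has $N$ patients, of whom $n$ are labeled.

Write $\Omega=\Lambda^{-1}$ and $f_j(z)=e^z-X_jz+\log X_j!$. Under the prior $N(\mu,\Lambda)$, the posterior of $\xi$ is

$$
\pi(\xi)\propto\exp\Big\{-\tfrac12(\xi-\mu)^\top\Omega(\xi-\mu)-\sum_jf_j(V_j^\top\xi)\Big\}.
\tag{2}
$$

Denote its mean and covariance by $m^*$ and $\Sigma$. Write $m_y^*$ for the mean when $\mu=BD_y$, $y\in[0,1]$.

Our targets are $\gamma^*=\Pr(Y=1\mid X,U,V)$ and $E^*=\mathbb E(\xi\mid X,U,V)$. Differentiating the log marginal likelihood in $\mu$ gives

$$
\operatorname{logit}\gamma^*=b^\top\vec U+\int_0^1B_Y^\top\Omega(m_y^*-BD_y)\,dy.
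\tag{3}
$$

Thus a Euclidean error of $o(1)$ in the posterior mean controls the log-odds for every bounded $\Omega B_Y$. An error of $o(\sqrt q)$ does not.

### 2.2 Corrected Variational Approximation Strategy

GVA minimizes the negative ELBO, in which code $j$ contributes the average of $f_j$ under $N(V_j^\top m,V_j^\top SV_j)$. We replace this average by $\varphi_j(V_j^\top m,V_j^\top SV_j)$, where

$$
\varphi_j(s,v)=\sup_{g\in\mathbb R,\,\rho\ge0}\Big\{-\log\int e^{-f_j(z)+g(z-s)-\rho(z-s)^2/2}\,dz-\frac{\rho v}2\Big\}+\frac12\log(2\pi ev).
\tag{4}
$$

This is a concave maximization in two variables involving only one-dimensional integrals. The corrected objective, for $m\in\mathbb R^q$ and $S\succ0$, is

$$
F(m,S)=\sum_j\varphi_j(V_j^\top m,V_j^\top SV_j)+\mathrm{KL}\{N(m,S)\,\|\,N(\mu,\Lambda)\}.
\tag{5}
$$

We denote its minimizer by $(\hat m,\hat S)$.

To see the connection with EP, replace each factor $e^{-f_j(z)}$ in (2) by the exponential of a quadratic in $z$, obtaining a Gaussian law. The *cavity* at $j$ is the density of $V_j^\top\xi$ under this law divided by the $j$th replacement factor. It is *proper* if it is integrable. At an EP fixed point, the cavity multiplied by $e^{-f_j}$ has the same mean and variance as the Gaussian marginal, for every $j$.

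### 2.3 Estimation Strategy

We estimate $\theta$ from the moment identities of Aitchison and Ho (1989).

On the labeled sample, obtain $\hat b$ by logistic regression and let $\bar Y$ be the mean label. For each $j$, let $\hat c_j=(\hat c_{j1},\hat c_{jU},\hat c_{jY})$ be the coefficients of the Poisson regression of $X_j$ on $D_Y$.

On the unlabeled sample, put $a_{ij}=\exp(-\hat c_{jU}^\top U_i)$. Let $\hat M_j$ be the average of $a_{ij}X_{ij}$, and let $\hat M_{jk}$ be the average of $a_{ij}a_{ik}X_{ij}(X_{ik}-1_{\{j=k\}})$. With $V^+=(V^\top V)^{-1}V^\top$, set

$$
\hat\Gamma_{jk}=\log\frac{\hat M_{jk}}{\hat M_j\hat M_k}-\bar Y(1-\bar Y)\hat c_{jY}\hat c_{kY},\qquad
\hat\Lambda=V^+\hat\Gamma(V^+)^\top,\qquad \hat B=V^+\hat C,
\tag{6}
$$

where $\hat C$ has rows $(\hat c_{j1}-\hat\Gamma_{jj}/2,\ \hat c_{jU}^\top,\ \hat c_{jY})$. If a quantity is undefined or $\hat\Lambda\not\succ0$, set $\hat\theta=(0,I,0)$.

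### 2.4 Phenotyping and Embedding for Future Subjects

For a new patient, minimize (5) with prior $N(\hat BD_y,\hat\Lambda)$. Let $\hat m_y$ be the fitted mean and $\hat F_y$ the minimum value. Report

$$
\hat\gamma=\mathrm{expit}(\hat b^\top\vec U+\hat F_0-\hat F_1),\qquad \hat E=(1-\hat\gamma)\hat m_0+\hat\gamma\hat m_1.
\tag{7}
$$

## 3 Theoretical Analysis

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $K>1$. Constants $c,C>0$ depend only on $K$ and the dimension of $U$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-D})$ for every $D$. We write $A\prec a$, or $A=O_\prec(a)$, if $\|A\|\le p^\eta a$ w.o.p. for every $\eta>0$. Such bounds are uniform over codes. For the true parameter $\theta_0$, let

$$
\mathrm{Err}(\theta)=\|B-B_0\|_F+\|\Lambda-\Lambda_0\|_F+\|b-b_0\|.
$$

**Assumption 1.** The entries of $V$ are i.i.d. $N(0,1/q)$, independent of the patients' $(U,Y,W)$, and $K^{-1}\le q/p\le K$.

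**Assumption 2.** The parameter $\theta_0$ is nonrandom, with $K^{-1}I\preceq\Lambda_0\preceq KI$, $\|B_0\|_F\le K\sqrt q$, $\|B_{Y,0}\|\le K$ and $\|b_0\|\le K$. Also $\|U\|\le K$ and $\mathbb E D_YD_Y^\top\succeq K^{-1}I$.

**Assumption 3.** Labels are missing completely at random and $q/p\le1-K^{-1}$. For some $\epsilon>0$, $n\ge q^{1+\epsilon}$ and $N-n\ge q^{2+\epsilon}$.

**Remark 1.** Under Assumption 1, $V$ spans a uniformly random subspace and $\mathbb EV^\top V=(p/q)I$, which matches the scaling of Wang et al. (2025). Unlike in their regime, $\xi$ itself cannot be recovered. By (12) below, every estimator of $\xi$ has mean squared error at least $cq$. The attainable targets are therefore $\gamma^*$ and $E^*$.

Our first result is deterministic and uses none of these assumptions.

**Theorem 1 (Convexity and uniqueness).** *Let $f_1,\dots,f_p$ be any convex $C^2$ functions on $\mathbb R$. Let $V_j\ne0$, $\mu\in\mathbb R^q$ and $\Lambda\succ0$ be arbitrary.*

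*(i) $F$ is $C^1$ and strictly convex along every nonconstant path*

$$
t\mapsto(m+t\delta,\ S^{1/2}e^{tE}S^{1/2}),\qquad E=E^\top.
\tag{8}
$$

*It has exactly one stationary point, its global minimizer. This point gives the unique EP fixed point with proper cavities.*

*(ii) At any $(m,S)$, put $\lambda=\lambda_{\min}(S^{1/2}\Omega S^{1/2})$ and*

$$
\varepsilon^2=\|\Lambda^{1/2}\nabla_mF\|^2+\lambda^{-1}\|S^{1/2}(\nabla_SF)S^{1/2}\|_F^2.
$$

*If $6\varepsilon<\sqrt\lambda$, then*

$$
\|\Omega^{1/2}(\hat m-m)\|^2+\lambda\|\log(S^{-1/2}\hat SS^{-1/2})\|_F^2\le36\varepsilon^2.
$$

Part (ii) reduces the accuracy question to showing that the exact posterior mean is almost stationary. The next lemma does so without requiring the counts to follow (1).

**Lemma 1 (Near-stationarity of the posterior).** *Let $K^{-1}\le q/p\le K$. Let $(V_j,X_j)$, $j\le p$, be independent pairs with $V_j\sim N(0,I/q)$, $X_j\in\{0,1,\dots\}$ and $\Pr(X_j>e^t)\le Ke^{-t^2/K}$ for $t\ge0$. Let $\mu,\Lambda$ be nonrandom, with $\|\mu\|\le K\sqrt q$ and $K^{-1}I\preceq\Lambda\preceq KI$. For the Poisson posterior (2), there is a random positive definite $S\preceq\Lambda$ such that $\|S^{-1}\|\prec1$, $\|S-\Sigma\|_F\prec1$ and*

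$$
\|\nabla_mF(m^*,S)\|+\|\nabla_SF(m^*,S)\|_F\prec q^{-1/2}.
$$

**Theorem 2 (Accuracy in proportional dimension).** *Under the conditions of Lemma 1,*

$$
\|\hat m-m^*\|\prec q^{-1/2},\qquad \|\hat S-\Sigma\|_F\prec1.
$$

Neither norm is divided by the dimension. The first bound therefore holds for all unit linear functionals of $\xi$ simultaneously. For comparison with the second, $\|\Sigma\|_F$ is of order $\sqrt q$.

We next show that a correction is needed. Let $m_y^{\rm GVA}$ be the mean of the ELBO maximizer over Gaussian laws for $\xi$ with diagonal covariance, under the true class-$y$ prior.

**Theorem 3 (Error of diagonal GVA).** *Under Assumptions 1–2, let $E^{\rm GVA}$ be any convex combination of $m_0^{\rm GVA}$ and $m_1^{\rm GVA}$, with possibly data-dependent weights. For large $p$,*

$$
\mathbb E\|E^{\rm GVA}-E^*\|^2\ge cq.
$$

Finally, we turn to estimated parameters.

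**Proposition 1 (Moment estimation).** *Under Assumptions 1–3, the estimator of Section 2.3 satisfies*

$$
\mathrm{Err}(\hat\theta)\prec\sqrt{\frac qn}+\frac q{\sqrt{N-n}}+\frac1{\sqrt q}.
$$

**Corollary 1 (Phenotyping and embedding for a new subject).** *Suppose Assumptions 1–2 hold. Let $\hat\theta$ be a function of $V$ and the training sample with $\mathrm{Err}(\hat\theta)\prec\epsilon_p$, where $\epsilon_p\le p^{-a}$ is nonrandom and $a>0$. For a new patient from (1),*

$$
|\operatorname{logit}\hat\gamma-\operatorname{logit}\gamma^*|+\|\hat E-E^*\|\prec q^{-1/2}+\epsilon_p.
$$

*The error probability of $1\{\hat\gamma>1/2\}$ exceeds the Bayes risk by at most $p^{o(1)}(q^{-1/2}+\epsilon_p)$. Under Assumption 3, these conclusions apply to the estimator of Section 2.3.*

## 4 Discussion

For Gaussian code embeddings, the corrected objective gives asymptotically exact phenotype probabilities with only a bounded number of codes per latent factor.

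The results have several limits. Theorem 1 covers arbitrary nonzero loadings, but Theorem 2 uses independent Gaussian rows and does not cover a general deterministic embedding matrix. Theorem 1 identifies the limit of any convergent EP run with proper limiting cavities, but it does not show that the usual undamped updates converge. Theorem 3 concerns the embedding produced by diagonal GVA and gives no lower bound on its classification error. Finally, Proposition 1 retains a term depending on the number of labels. Whether EM iterations on (5) remove it, as they do for SCORE in low dimension, remains open.

## Appendix

### A. Proof of Theorem 1

The first lemma is the argument of Cordero-Erausquin et al. (2004), with the mean of $h'$ retained.

**Lemma 2.** *Under a density proportional to $e^{-P}$ on $\mathbb R$, with $P\in C^2$ and $P''\ge\rho>0$, every polynomial $h$ satisfies*

$$
\operatorname{Var}h\le\frac{(\mathbb Eh')^2}\rho+\frac{\operatorname{Var}h'}{2\rho}.
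$$

*Proof.* For $k\in C_c^1$, put $k^*=P'k-k'$. These functions are dense in the mean-zero subspace of $L^2$, because a function orthogonal to all of them has zero weak derivative. Integration by parts gives $\mathbb Ehk^*=\mathbb Eh'k$ and

$$
\mathbb E(k^*)^2=\mathbb E(k')^2+\mathbb EP''k^2\ge2\rho\operatorname{Var}k+\rho(\mathbb Ek)^2.
$$

The last step uses the Poincaré inequality $\mathbb E(k')^2\ge\rho\operatorname{Var}k$. Therefore

$$
\operatorname{Var}h=\sup_k\{2\mathbb Ehk^*-\mathbb E(k^*)^2\}
\le\sup_k\{2\,\mathbb Eh'\,\mathbb Ek-\rho(\mathbb Ek)^2+2\operatorname{Cov}(h',k)-2\rho\operatorname{Var}k\}.
$$

Completing the two squares proves the claim. ∎

**Lemma 3.** *Let $f$ be convex and $C^2$, and define $\varphi$ by (4).*

*(a) The supremum has a unique maximizer $(g,\rho)$, and $\varphi$ is $C^1$ with $\partial_s\varphi=g$ and $2\partial_v\varphi=1/v-\rho$. A pair with $\rho>0$ is the maximizer exactly when the normalized integrand in (4) has mean $s$ and variance $v$.*

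*(b) $\varphi(s,v)\ge f(s)$ and $\partial_v\varphi\ge0$.*

*(c) The map $(s,t)\mapsto\varphi(s,e^t)$ is jointly convex.*

*Proof.* (a) Let $A(a,\rho)=\log\int e^{az-\rho z^2/2-f(z)}dz$ for $\rho\ge0$, and $A=\infty$ otherwise. This function is lower semicontinuous, strictly convex on its domain, and finite for $\rho>0$. With $a=g+\rho s$, the supremum in (4) is the convex conjugate $A^*(s,-(s^2+v)/2)$.

This conjugate is finite for all $v>0$, by Jensen's inequality under the uniform law with mean $s$ and variance $v$. It therefore has a subgradient there, which is a maximizer. Strict convexity makes the maximizer unique, so $A^*$ is $C^1$ there. The remaining assertions are the chain rule and the first-order conditions.

(b) The choice $(g,\rho)=(f'(s),1/v)$ gives the lower bound. If the maximizer has $\rho>0$, the Poincaré inequality gives $v\le1/\rho$. If $\rho=0$, then $2\partial_v\varphi=1/v$.

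(c) Put $\zeta=z-s$ and

$$
T=\tfrac12e^{-t}\zeta^2-g\zeta+\tfrac t2,\qquad \Phi(s,t,g)=-\log\int e^{-f-T}dz,\qquad\Psi(s,t)=\sup_g\Phi(s,t,g).
$$

The maximizing $g$ is determined by $\mathbb E\zeta=0$ under the density proportional to $e^{-f-T}$. By the implicit function theorem, $\Psi$ is smooth.

Fix a point $(s,t)$, freeze $g$ at its maximizing value, and put $\rho=e^{-t}$. Since $\Psi\ge\Phi(\cdot,\cdot,g)$ with equality at this point, the Hessian of $\Psi$ dominates that of $\Phi(\cdot,\cdot,g)$. In a direction $(\dot s,\dot t)$, the latter equals

$$
\mathbb E\ddot T-\operatorname{Var}\dot T
=\rho\dot s^2+\tfrac12\rho\dot t^2\,\mathbb E\zeta^2-\operatorname{Var}\big(\rho\dot s\zeta+\tfrac12\rho\dot t\zeta^2\big).
$$

This is nonnegative by Lemma 2, so $\Psi$ is convex.

By monotone convergence, restricting (4) to $\rho>0$ does not change the supremum. Substituting $\rho=ke^{-t}$ gives

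$$
\varphi(s,e^t)=\sup_{k>0}\Big\{\Psi(s,t-\log k)+\tfrac12\big(\log k-k+\log(2\pi e)\big)\Big\},
$$

which is a supremum of convex functions. ∎

*Proof of Theorem 1.* Along (8), $V_j^\top m$ is affine. The quantity $\log(V_j^\top SV_j)$ is the logarithm of a sum of exponentials and hence convex. By Lemma 3(b,c), each term $\varphi_j$ is convex along the path.

In the KL term, $\log\det S$ is affine. Also $\operatorname{tr}(\Omega S)=\sum_ic_ie^{tE_i}$, where $E_i$ are the eigenvalues of $E$ and $c_i\ge\lambda$. So $F$ is strictly convex along the path. Writing $F(t)$ for its value there,

$$
F(1)\ge F(0)+F'(0)+\tfrac12\|\Omega^{1/2}\delta\|^2+\tfrac\lambda2\sum_i(e^{E_i}-1-E_i).
\tag{9}
$$

Any two points are joined by such a path, so there is at most one stationary point. By Lemma 3(b), $F$ is at least the KL term plus an affine function of $m$. Its sublevel sets are thus compact, and a minimizer exists.

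Put $s_j=V_j^\top m$ and $v_j=V_j^\top SV_j$. Let $(g_j,\rho_j)$ be the maximizers in (4), and let $w_j=1/v_j-\rho_j\ge0$. Stationarity means

$$
\Omega(m-\mu)+\sum_jg_jV_j=0,\qquad S^{-1}=\Omega+\sum_jw_jV_jV_j^\top.
$$

The second equation implies $w_jv_j<1$, so $\rho_j>0$. Together, the equations say that $N(m,S)$ is proportional to the prior times the factors $\exp\{-g_j(z-s_j)-w_j(z-s_j)^2/2\}$. The cavities are then proportional to $\exp\{g_j(z-s_j)-\rho_j(z-s_j)^2/2\}$, and Lemma 3(a) gives moment matching. Conversely, at an EP fixed point with proper cavities, Lemma 3(a) identifies the cavity parameters as the maximizers, so the two equations hold. This proves (i).

For (ii), put $d^2=\|\Omega^{1/2}\delta\|^2+\lambda\|E\|_F^2$. Since $e^x-1-x\ge x^2/3$ on $[-1,1]$, (9) gives $F(1)-F(0)\ge-\varepsilon d+d^2/6$ whenever $d\le\sqrt\lambda$. On the path to the minimizer, $F$ never exceeds $F(0)$. That path therefore contains no point with $6\varepsilon<d\le\sqrt\lambda$, which proves (ii). ∎

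### B. Random projections of a strongly log-concave law

Put $R=(\log p)^{2/3}$. Then $e^{CR}=p^{o(1)}$, while $e^{-cR^2}=O(p^{-D})$ for every $D$.

We use the following standard inequality. Suppose a law has negative log-density with Hessian at least $\sigma^{-2}I$. Then every locally Lipschitz map $H$ into a Euclidean space satisfies

$$
\|H-\mathbb EH\|_{L^k}\le C\sigma\sqrt k\,\big\|\,\|\nabla H\|_F\big\|_{L^k},\qquad k\ge2.
\tag{10}
$$

For Gaussian laws this is the Maurey–Pisier inequality (Pisier, 1986). It transfers because such a law is a $\sigma$-Lipschitz image of a standard Gaussian (Caffarelli, 2000).

**Lemma 4.** *Let $L=e^{C_0R}$ with $C_0>0$ fixed. Let $\nu$ be a centered law on $\mathbb R^q$ whose negative log-density has Hessian at least $I/K$. Let $\nu_0$ be the centered Gaussian law with the same covariance, and let $u\sim N(0,I/q)$. Let $G:\mathbb R\to[e^{-L},1]$ have an $L$-Lipschitz logarithm, and put $Z(u)=\nu[G(u^\top\xi)]$. Call a smooth function $g$ of $z_1$, or of $(z_1,z_2)$, admissible if its derivatives of orders $0$ to $6$ are bounded by $LG(z_1)$.*

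*Then $Z(u)$ and $\nu_0[G(u^\top\xi)]$ are within a factor $2$ w.o.p., and the following hold.*

*(a) For admissible $g(z_1,z_2)$ and a fixed matrix $A$ with $\|A\|\le K$,*

$$
\Phi_g(u):=(\nu-\nu_0)[g(u^\top\xi,u^\top A\xi)]\prec Z(u)/q.
$$

*(b) For admissible $g(z_1)$ and a fixed $L$-Lipschitz vector-valued map $H$ with $\nu[H]=0$,*

$$
\nu[H\,g(u^\top\xi)]-\nu[g'(u^\top\xi)]\,\nu[H\xi^\top]u\prec Z(u)/\sqrt q.
$$

*Proof.* In this proof, $\lesssim$ hides constants and fixed powers of $L$. Bounds on functions of $u$ hold in every fixed $L^k$, which implies the corresponding $\prec$ bounds. The preliminary estimates apply to both $\nu$ and $\nu_0$.

*Weighted moments.* Let $H,H'$ be centered $L$-Lipschitz maps and $M$ a matrix. By (10), $\|MH\|_{L^k(\nu)}\lesssim\sqrt k\|M\|_F$. A second application gives

$$
\|H^\top MH'-\nu[H^\top MH']\|_{L^k(\nu)}\lesssim k\|M\|_F.
$$

If $\|Q\|_{L^k}\le k$ for all $k\ge2$, truncation at $CL$ gives $\nu[G|Q|]\le CLZ(u)+e^{-L}\lesssim Z(u)$. By duality, whenever $|g|\le LG$,

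$$
\|\nu[gH]\|+\big\|\nu\big[g\,(HH'^\top-\nu[HH'^\top])\big]\big\|_F\lesssim Z(u)\quad\text{for every }u.
\tag{11}
$$

*The normalizer.* The same truncation shows that $\log Z(u)$ is Lipschitz in $u$ with constant $\lesssim1$. It also shows that $\log J(\sigma)$ is Lipschitz with constant $\lesssim1$, where $J(\sigma)=\mathbb EG(N(0,\sigma^2))$.

Put $\bar\sigma^2=\nu[\|\xi\|^2]/q$ and $\bar Z=J(\bar\sigma)$. The variable $\|\xi\|-\sqrt q\,\bar\sigma$ is sub-Gaussian with bounded parameter. Hence $\mathbb E_uZ(u)=\nu[J(\|\xi\|/\sqrt q)]=(1+o(1))\bar Z$. By Gaussian concentration, $Z(u)/\bar Z\to1$ in every $L^k$ and w.o.p. The constant $\bar Z$ is the same for $\nu_0$, which proves the first assertion.

*Averaging over $u$.* Let $r(\xi)$ be the Gram matrix of $(\xi,A\xi)/\sqrt q$, and let $\bar r$ be its mean. Then $r-\bar r$ has all moments $\lesssim q^{-1/2}$. Moreover,

$$
\mathbb E_ug(u^\top\xi,u^\top A\xi)=\psi_g(r),\qquad\text{where }\psi_g(r)=\mathbb Eg(N(0,r)).
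$$

By Gaussian interpolation, the first two derivatives of $\psi_g$ are $\lesssim J(\sqrt{r_{11}})$. On the segment from $\bar r$ to $r(\xi)$, this is at most $\bar Z$ times a variable with bounded moments. Taylor expansion at $\bar r$ therefore gives, for centered $L$-Lipschitz $H$,

$$
\big|\mathbb E_u\nu[g]-\psi_g(\bar r)\big|\lesssim\bar Z/q,\qquad\|\mathbb E_u\nu[gH]\|\lesssim\bar Z/\sqrt q.
$$

These estimates use at most four derivatives of $g$.

*Part (a).* The last display gives $|\mathbb E_u\Phi_g|\lesssim\bar Z/q$ and $\|\mathbb E_u\nabla\Phi_g\|\lesssim\bar Z/\sqrt q$. By (11), $\|\nabla\Phi_g\|\lesssim\bar Z$. Applying (10) in $u$, with $\sigma=q^{-1/2}$, gives $\Phi_g\lesssim\bar Z/\sqrt q$. The same bound holds for $\Phi_{\partial_a\partial_bg}$.

Write $\xi_1=\xi$, $\xi_2=A\xi$ and $C_{ab}=\nu[\xi_a\xi_b^\top]$. Then

$$
\nabla^2\Phi_g=\sum_{a,b}\Big\{\Phi_{\partial_a\partial_bg}\,C_{ab}+(\nu-\nu_0)\big[\partial_a\partial_bg\,(\xi_a\xi_b^\top-C_{ab})\big]\Big\}.
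$$

Since $\|C_{ab}\|_F\le C\sqrt q$, (11) gives $\|\nabla^2\Phi_g\|_F\lesssim\bar Z$. Applying (10) to $\nabla\Phi_g$ yields $\|\nabla\Phi_g\|\lesssim\bar Z/\sqrt q$. Applying it once more to $\Phi_g$ proves (a).

*Part (b).* Put $\bar g=\mathbb E_u\nu[g']$. By (10) and (11), $\nu[g']-\bar g\lesssim\bar Z/\sqrt q$. Put $M=\nu[H\xi^\top]$, so that $\|M\|\lesssim1$, and let $T(u)=\nu[Hg]-\bar gMu$. Then $\|\mathbb E_uT\|\lesssim\bar Z/\sqrt q$, and

$$
\nabla T=\nu[g'(H\xi^\top-M)]+(\nu[g']-\bar g)M
$$

has Frobenius norm $\lesssim\bar Z$. By (10), $\|T\|\lesssim\bar Z/\sqrt q$. Replacing $\bar g$ by $\nu[g']$ adds an error of the same order. ∎

### C. Proofs of Lemma 1 and Theorem 2

Write $z_j=V_j^\top\xi$, and let $\langle\cdot\rangle$ denote expectation under $\pi$. A superscript $(j)$ refers to the model with code $j$ deleted, whose expectation is $\langle\cdot\rangle_j$. All quantities of that model are independent of $V_j$. Put

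$$
\omega_j=V_j^\top m^{(j)},\qquad\tau_j=V_j^\top\Sigma^{(j)}V_j.
$$

Let $\tilde{\mathbb E}_j$ denote expectation under the law proportional to $e^{-f_j(z_j)}N(m^{(j)},\Sigma^{(j)})$. Each estimate below applies equally to models with a bounded number of codes deleted.

**Step 1: preliminary bounds.** W.o.p., $\|V\|\le C$, $1/2\le\|V_j\|\le2$, $X_j\le e^R$ and $\|X\|^2\le Cp$. The last bound follows from Rosenthal's inequality.

Let $P(\xi)=\frac12\|\Omega^{1/2}(\xi-\mu)\|^2+\sum_je^{z_j}-X^\top V\xi$. Convexity and integration by parts give

$$
\langle P\rangle\le P(0)+\langle\xi^\top\nabla P\rangle=P(0)+q\le Cp.
$$

Since $\|V^\top X\|\le C\sqrt p$, we obtain $\langle\|\xi\|^2\rangle+\sum_j\langle e^{z_j}\rangle\le Cp$. The Cramér–Rao and Poincaré inequalities give $\langle\nabla^2P\rangle^{-1}\preceq\Sigma\preceq KI$. As $\operatorname{tr}\langle\nabla^2P\rangle\le Cp$, it follows that

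$$
\operatorname{tr}\Sigma\ge cq\quad\text{w.o.p.}
\tag{12}
$$

Apply these bounds with code $j$ deleted and use the independence of $V_j$. This gives $|\omega_j|\le R$ and $c\le\tau_j\le C$ w.o.p.

Under $\langle\cdot\rangle_j$, the law of $z_j$ is $(4K)^{-1}$-strongly log-concave, so its mode $\omega'$ is within $C$ of $\omega_j$. After multiplication by $e^{-f_j}$, the density decreases for $z>\max(\omega',R)$ and increases for $z<\min(\omega'-4K,0)$. The same argument applies to the Gaussian cavity. Thus, under both $\langle\cdot\rangle$ and $\tilde{\mathbb E}_j$, the variable $z_j$ is strongly log-concave, with constant bounded below, and has mean in $[-R-C,R+C]$. In particular, $\langle e^{z_j}\rangle\le Ce^R$ and $\Sigma\succeq e^{-CR}I$.

**Step 2: cavity estimates.** Let $\mathcal H=\{1,z,z^2,e^z,ze^z\}$. Let a matrix $A$ with $\|A\|\le K$ and an $e^{CR}$-Lipschitz map $H$ be determined by the other codes. We claim that, for $h\in\mathcal H$ and $z_j'=V_j^\top A(\xi-m^{(j)})$,

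$$
\langle h(z_j)\rangle-\tilde{\mathbb E}_jh(z_j)\prec q^{-1},\qquad
\langle h(z_j)z_j'\rangle-\tilde{\mathbb E}_j[h(z_j)z_j']\prec q^{-1},
\tag{13}
$$

$$
\big\langle h(z_j)(H-\langle H\rangle_j)\big\rangle=c_h\operatorname{Cov}_j(H,\xi)V_j+O_\prec(q^{-1/2}).
\tag{14}
$$

Here $c_h\prec1$ is a scalar that does not depend on $H$, and the error in (14) is in Euclidean norm.

Condition on the other codes, and let $\nu$ be the cavity law of $\xi-m^{(j)}$. Fix an integer $0\le x\le e^R$ and $|\omega|\le R$. Put

$$
\ell(z)=e^{xz-e^z}/x!,\qquad L_0=e^{3R},\qquad G(z)=\max\{\ell(\omega+z),e^{-L_0}\}.
$$

Where $\ell\ge e^{-L_0}$, we have $e^z\le2L_0+4x^2$. So $\log G$ is $CL_0$-Lipschitz.

Let $\chi$ and $\chi_0$ be smooth cutoffs equal to one on $[-3R,3R]$ and $[-L_0,L_0]$ respectively, and vanishing at distance one from these intervals. For a sufficiently large constant $C_0$, the functions

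$$
g(z_1)=(h\chi\ell)(\omega+z_1)\qquad\text{and}\qquad g(z_1)\,z_2\chi_0(z_2)
$$

are admissible. Apply Lemma 4 with $u=V_j$. Take a union bound over $x$ and over a grid of $\omega$ with mesh $p^{-2}$. By (11), the $\omega$-derivatives of all terms are $\prec Z$, and $\log Z$ is $CL_0$-Lipschitz in $\omega$. The conclusions therefore hold for all $(x,\omega)$ simultaneously, including $(X_j,\omega_j)$.

At that pair, Jensen's inequality gives $\langle\ell(z_j)\rangle_j\ge e^{-L_0}$, and likewise for the Gaussian cavity. Hence $Z\le2\langle\ell(z_j)\rangle_j$, so the errors remain $O_\prec(q^{-1})$ and $O_\prec(q^{-1/2})$ after normalization. Removing $\chi_0$ costs at most $p^Ce^{L_0-cL_0^2}$. By Step 1 and Cauchy–Schwarz, removing $\chi$ costs at most $p^Ce^{-cR^2}$. Taking ratios proves (13) and (14), with $c_h=\nu[g']/\langle\ell(z_j)\rangle_j$.

**Step 3: an approximate covariance.** With moments taken under $\pi$, define

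$$
w_j=\frac{\operatorname{Cov}(e^{z_j},z_j)}{\operatorname{Var}z_j},\qquad
r_j(z)=e^z-\langle e^{z_j}\rangle-w_j(z-\langle z_j\rangle),\qquad
e_j=\operatorname{Cov}(r_j(z_j),\xi),
$$

and let $S=(\Omega+\sum_jw_jV_jV_j^\top)^{-1}$. By Step 1, $0\le w_j\prec1$, so $S\preceq\Lambda$ and $\|S^{-1}\|\prec1$. The identity $\operatorname{Cov}(\nabla P,\xi)=I$ becomes

$$
\Sigma-S=-S\sum_jV_je_j^\top.
\tag{15}
$$

The function $r_j$ is a combination of elements of $\mathcal H$ with coefficients $\prec1$. Under $\pi$ it is orthogonal to $1$ and $z_j$. By (14) with $H=\xi$,

$$
e_j=c_r\Sigma^{(j)}V_j+O_\prec(q^{-1/2}).
$$

Since $V_j^\top e_j=0$ and $\tau_j\ge c$, we get $c_r\prec q^{-1/2}$.

Under $\tilde{\mathbb E}_j$, the conditional mean of $z_j'$ given $z_j$ is a bounded multiple of $z_j-\omega_j$. Also, (13) and orthogonality give $\tilde{\mathbb E}_j[r_j(z_j)(z_j-\omega_j)]\prec q^{-1}$. Taking $A=S^{(j)}$ in (13), we conclude that

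$$
\|e_j\|\prec q^{-1/2},\qquad e_j^\top S^{(j)}V_j\prec q^{-1}.
\tag{16}
$$

**Step 4: the effect of one code on the other weights.** Put $S_{-j}=(\Omega+\sum_{k\ne j}w_kV_kV_k^\top)^{-1}$. It differs from $S^{(j)}$ through the vector $\delta=(w_k-w_k^{(j)})_{k\ne j}$.

For each $h\in\mathcal H$, apply (14) with test function $1$ and the map $H=((h\chi)(z_k))_{k\ne j}$. This gives

$$
\big(\langle h(z_k)\rangle-\langle h(z_k)\rangle_j\big)_{k\ne j}=c_1M^hV_j+O_\prec(q^{-1/2}),
$$

where $M^h$ is independent of $V_j$ and $\|M^h\|\prec1$. Every entry of this vector is $\prec q^{-1/2}$.

The weight $w_k$ is a rational function of these moments, with denominator at least $e^{-CR}$. Its first two derivatives are therefore $\prec1$ between the two sets of moments. The Taylor remainder has entries $\prec q^{-1}$, so

$$
\delta=c_1MV_j+O_\prec(q^{-1/2}),\qquad\|\delta\|\prec1,
\tag{17}
$$

with $M$ independent of $V_j$ and $\|M\|\prec1$.

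Let $Q$ have rows $V_k^\top S^{(j)}$, $k\ne j$, and put $\kappa=QV_j$. Then $\|Q\|\le C$ and $\|\kappa\|_\infty\prec q^{-1/2}$. With $\circ$ denoting entrywise multiplication, $\|\delta\circ\kappa\|\prec q^{-1/2}$. The resolvent identity, to first and second order, gives

$$
\|(S_{-j}-S^{(j)})V_j\|\le C\|\delta\circ\kappa\|,\qquad
V_j^\top(S_{-j}-S^{(j)})V_j=-\sum_{k\ne j}\delta_k\kappa_k^2+O(\|\delta\circ\kappa\|^2).
$$

Since $\|\kappa\circ\kappa\|\prec q^{-1/2}$, the remainder in (17) contributes $O_\prec(q^{-1})$ to the sum. The main term is $c_1T(V_j)$, where $T(u)=\sum_k(Mu)_k(Qu)_k^2$. This polynomial is odd and so has mean zero. Its gradient

$$
M^\top(Qu\circ Qu)+2Q^\top(Mu\circ Qu)
$$

has all conditional moments of order $q^{-1/2+o(1)}$. By (10), $T(V_j)\prec q^{-1}$. Thus

$$
(S_{-j}-S^{(j)})V_j\prec q^{-1/2},\qquad V_j^\top(S_{-j}-S^{(j)})V_j\prec q^{-1}.
\tag{18}
$$

**Step 5: matching the variances.** The Sherman–Morrison formula gives

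$$
SV_j=\frac{S_{-j}V_j}{1+w_jV_j^\top S_{-j}V_j}.
$$

By (16) and (18), $e_j^\top SV_j\prec q^{-1}$. Substitution in (15) yields

$$
\|\Sigma-S\|_F\le\|S\|\,\|V\|\Big(\sum_j\|e_j\|^2\Big)^{1/2}\prec1,\qquad\operatorname{tr}(\Sigma-S)\prec1.
$$

The same bounds hold for $\Sigma^{(j)}-S^{(j)}$, which is independent of $V_j$. Concentration of Gaussian quadratic forms and (18) now give

$$
\tau_j=V_j^\top S^{(j)}V_j+O_\prec(q^{-1})=V_j^\top S_{-j}V_j+O_\prec(q^{-1}).
$$

Let $\tilde s_j,\tilde v_j$ be the mean and variance of $z_j$ under $\tilde{\mathbb E}_j$, and define $\tilde w_j$ as $w_j$ is defined, under this law. Integration by parts gives $1/\tilde v_j=1/\tau_j+\tilde w_j$. By (13), $\tilde w_j-w_j\prec q^{-1}$. Using Sherman–Morrison and (13) again,

$$
(V_j^\top m^*,\ V_j^\top SV_j)=(\tilde s_j,\tilde v_j)+O_\prec(q^{-1}).
\tag{19}
$$

**Step 6: the gradient.** By Lemma 3(a) and integration by parts, the maximizer in (4) at $(\tilde s_j,\tilde v_j)$ is $(\tilde{\mathbb E}_jf_j',\,1/\tau_j)$. Hence

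$$
\nabla\varphi_j(\tilde s_j,\tilde v_j)=(\tilde{\mathbb E}_jf_j',\ \tilde w_j/2).
$$

We check that the perturbation (19) changes this gradient by $O_\prec(q^{-1})$. A standardized log-concave variable $\zeta$ has density at most one. If $a^2+b^2=1$, the set where $a\zeta+b\zeta^2$ lies within $\eta$ of a given constant meets $[-2,2]$ in length $O(\sqrt\eta)$. Therefore $\operatorname{Var}(a\zeta+b\zeta^2)\ge c$.

It follows that the covariance of $(z_j-\tilde s_j,(z_j-\tilde s_j)^2)$ under $\tilde{\mathbb E}_j$ is at least $c\tilde v_j^2I\succeq e^{-CR}I$. Changing the corresponding natural parameters by at most $p^{-1/4}$ changes this covariance by $O(p^{-1/4})$, by sub-Gaussianity. The log-partition function is thus $e^{-CR}$-strongly convex on that ball. A change of $O_\prec(q^{-1})$ in the moments is therefore matched by a change of $O_\prec(q^{-1})$ in the parameters. With (13), this proves

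$$
\nabla\varphi_j(V_j^\top m^*,V_j^\top SV_j)=(\langle f_j'\rangle+\alpha_j,\ w_j/2+\beta_j),\qquad\alpha_j,\beta_j\prec q^{-1}.
$$

Since $\langle\nabla P\rangle=0$ and $S^{-1}=\Omega+\sum_jw_jV_jV_j^\top$,

$$
\nabla_mF(m^*,S)=V^\top\alpha,\qquad\nabla_SF(m^*,S)=V^\top\operatorname{diag}(\beta)V.
$$

Their Euclidean and Frobenius norms are $\prec\sqrt p/q$. This proves Lemma 1. Theorem 2 follows from Theorem 1(ii) at $(m^*,S)$, where $\lambda^{-1}\prec1$. ∎

### D. Proof of Theorem 3

Condition on $(U,Y,W)$. W.o.p., $\|\xi\|\le C\sqrt q$ for the true embedding. The pairs $(V_j,X_j)$ are then independent, and Gaussian and Poisson tail bounds verify the conditions of Lemma 1, with a larger $K$, for both class priors.

Fix a class, and let $(m,S)$ be its diagonal GVA. Put $s_j=V_j^\top m$, $v_j=V_j^\top SV_j$ and $A_j=e^{s_j+v_j/2}$. Comparing the ELBO with its value at $(0,I)$ gives $\|m\|^2+\sum_jA_j\le Cp$ w.o.p. Stationarity gives $S_{kk}^{-1}=\Omega_{kk}+\sum_jA_jV_{jk}^2$. Hence $S\preceq KI$ and $\operatorname{tr}S^{-1}\le Cp$. By Cauchy–Schwarz, w.o.p.,

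$$
C\ge v_j\ge\|V_j\|_1^2/\operatorname{tr}S^{-1}\ge c_0>0.
$$

Let $(m',S')$ be the diagonal GVA with code $j$ deleted, and put $s_j'=V_j^\top m'$ and $v_j'=V_j^\top S'V_j$. The negative ELBO of the deleted model is jointly convex, and it is strongly convex in $S$ on $\{S\preceq KI\}$. Monotonicity of its gradient gives

$$
(A_j-X_j)(s_j-s_j')\le\tfrac12A_j|v_j-v_j'|-c\|S-S'\|_F^2\le C\min(A_j,A_j^2/q).
\tag{20}
$$

The last step uses $|v_j-v_j'|\le C$ and $|v_j-v_j'|\le\|V_j\|_4^2\|S-S'\|_F\le Cq^{-1/2}\|S-S'\|_F$.

Each of $V_j^\top\xi$, $\omega_j$ and $s_j'$ is the inner product of $V_j$ with an independent vector of norm $O(\sqrt q)$. Choose $C_1$ so that, with probability at least $1/2$, all of them are at most $C_1$ in absolute value for both classes. This event does not involve $X_j$. For any fixed integer $x\ge0$, its intersection $\mathcal E_j$ with $\{X_j=x\}$ therefore has probability at least $c(x)>0$.

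As $x\to\infty$, the mean of the law proportional to $e^{xz-e^z}N(\omega,\tau)$ is $\log x+o(1)$. This holds uniformly for $|\omega|\le C_1$ and $c\le\tau\le C$, by one-dimensional Laplace approximation. By (13), we may thus fix $x$, with $\log x\ge C_1+1+c_0/4$, so that

$$
V_j^\top m_y^*\ge\log x-c_0/8,\qquad y=0,1,
$$

on $\mathcal E_j$, outside an event of negligible probability.

Suppose that $s_j\ge\log x-c_0/4$ on $\mathcal E_j$. Then $s_j-s_j'\ge1$ and $A_j-x\ge cA_j$. The first bound in the minimum in (20) gives $s_j\le C$, so $A_j\le C$. The second then gives $c\le C/q$, which is false for large $q$.

So $s_j<\log x-c_0/4$ for both classes, and $V_j^\top(E^*-E^{\rm GVA})\ge c_0/8$ with probability at least $c$. Summing the squares over $j$ on the event $\|V\|\le C$ proves the theorem. ∎

### E. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Put $\Gamma=V\Lambda_0V^\top$. Given $V$, we have $\mathbb E(X_j\mid D_Y)=\exp(c_j^\top D_Y)$, where $c_j=B_0^\top V_j+(\Gamma_{jj}/2,0,\dots,0)^\top$. W.o.p., $\|c_j\|\le CR$, $\|\Gamma\|\le C$ and $\|V^+\|\le C$. Also $c_{jY}\prec q^{-1/2}$.

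Every fixed conditional moment of $X_j$ is $e^{O(R)}$. By Rosenthal's inequality, the averaged Poisson regression score at $c_j$ is $\prec n^{-1/2}$. On the unit ball around $c_j$, the Hessian of the averaged loss is at least $e^{-CR}I$ w.o.p. Convexity gives $\hat c_j-c_j\prec n^{-1/2}$. In the same way, $\hat b-b_0\prec n^{-1/2}$ and $\bar Y-\mathbb EY\prec n^{-1/2}$.

Condition also on the labeled sample. Let $\mathcal K$ be the cumulant generating function of $(U,Y)$, and put $t_j=(c_{jU}-\hat c_{jU},\,c_{jY})\prec q^{-1/2}$. The means of $\hat M_j$ and $\hat M_{jk}$ are

$$
\exp\{c_{j1}+\mathcal K(t_j)\}\qquad\text{and}\qquad\exp\{c_{j1}+c_{k1}+\Gamma_{jk}+\mathcal K(t_j+t_k)\}.
$$

The relative sampling errors are $\prec(N-n)^{-1/2}$. Taylor expansion gives

$$
\mathcal K(t_j+t_k)-\mathcal K(t_j)-\mathcal K(t_k)=\operatorname{Var}(Y)\,c_{jY}c_{kY}+O_\prec\{(nq)^{-1/2}+q^{-3/2}\}.
$$

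Hence

$$
\hat\Gamma_{jk}-\Gamma_{jk}\prec(N-n)^{-1/2}+(nq)^{-1/2}+q^{-3/2}.
$$

Summing squares and using $\|V^+\|\le C$ in (6) proves the claim. ∎

*Proof of Corollary 1.* Put $\mu_y=B_0D_y$. The derivative of $m_y^*$ in $y$ is $\Sigma\,\Omega_0B_{Y,0}$, which has bounded norm. Therefore

$$
m_y^*-\mu_y=\bar W+O(1),\qquad\bar W=\mathbb E(W\mid V,X,U,Y),
$$

uniformly in $y\in[0,1]$. Given $V$, the new patient is independent of the training sample. Conditional Jensen and Gaussian moment bounds thus give

$$
\sup_y\|M(m_y^*-\mu_y)\|\prec\|M\|_F
\tag{21}
$$

for every matrix $M$ determined by $V$ and the training sample.

As in Appendix D, Lemma 1 applies to the prior $N(\mu_y,\Lambda_0)$. By a union bound, it holds simultaneously for $y$ in a grid of mesh $1/p$. Now change the prior in $F$ to $N(\hat BD_{y'},\hat\Lambda)$, where $|y'-y|\le1/p$. At the point $(m_y^*,S)$ of Lemma 1, the two gradients change by

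$$
(\hat\Omega-\Omega_0)(m_y^*-\mu_y)+\hat\Omega(\mu_y-\hat BD_{y'})\qquad\text{and}\qquad\tfrac12(\hat\Omega-\Omega_0).
$$

By (21), their Euclidean and Frobenius norms are $\prec\epsilon_p+1/p$. Theorem 1(ii) gives

$$
\sup_{y\in[0,1]}\|\hat m_y-m_y^*\|\prec q^{-1/2}+\epsilon_p.
\tag{22}
$$

The minimizer of $F$ is unique, so the envelope theorem gives

$$
\operatorname{logit}\hat\gamma=\hat b^\top\vec U+\int_0^1\hat B_Y^\top\hat\Omega(\hat m_y-\hat BD_y)\,dy.
$$

Subtract (3), and apply (22) together with (21) for $M=(\hat\Omega\hat B_Y-\Omega_0B_{Y,0})^\top$. This proves the log-odds bound. The embedding bound follows from (22), since $E^*=(1-\gamma^*)m_0^*+\gamma^*m_1^*$ and $\|m_1^*-m_0^*\|\le C$. Finally, the excess classification risk is at most $2\,\mathbb E|\hat\gamma-\gamma^*|$. ∎
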